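# Attack Allocation on Remote State Estimation with Limited Eavesdropping: Exact Solution and Phase Transition for Identical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of a jammer's power against remote state estimation comes from what it can hear. The sensors of $M$ unstable systems report to a fusion center over independent packet-dropping channels, and the mean errors stay bounded even under permanent jamming. In the model of Ren, Wu, Dey and Shi, the attacker jams $N$ channels but observes all $M$. Here it monitors only $L$ channels, jams at most $N$ of these, and notices a delivery on a monitored channel with probability $q$.

For identical systems and channels, we solve this partially observed problem exactly. A move-to-back list policy, which needs no model knowledge, is optimal for all $M$, $L$, $N$ and $q$. We compute the error that it adds and find a phase transition. Above an explicit critical value of $q$, the added error has order $N^{1-\alpha}L^{\alpha}$, with an explicit $\alpha\in(0,1)$ and a logarithmic factor for Jordan blocks. Below that value it has order $N$, however many channels are monitored. For a fixed number of different classes, one list per class attains a fraction of the optimal added error that tends to one as $N\to\infty$, uniformly in $M$ and $L$.

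## 1 Introduction

*Motivations and backgrounds.* The estimation error of an unstable system grows exponentially during a run of packet losses. A denial-of-service (DoS) attacker therefore gains most by finding a run that is already long and extending it. Ren, Wu, Dey and Shi [1] studied an attacker that can jam $N$ of $M$ channels. They proved a threshold structure for two systems and proposed an index policy for large networks. For identical systems, they stated that it is optimal to jam the $N$ channels with the longest runs of losses.

That attacker has a limited transmitter but an unlimited receiver, since it learns the fate of every packet on every channel. A radio that can jam only a few channels is unlikely to hear all of them, and it will miss some acknowledgements. What should such an attacker listen to, and how does the harm depend on its hearing?

*Related works and contributions.* Off-line DoS schedules, which use no feedback, are studied in [2], and the allocation of attack energy in [3]. The multi-source jammer of [4] cannot see the sources, but intercepts all acknowledgements. We know of no earlier solution for an attacker on remote estimators that must also allocate its listening.

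The closest results concern opportunistic access to two-state Markov channels. The move-to-back rule that we use comes from that literature [5,6], where it is optimal for identical, positively correlated channels. For separate sensing and access budgets, or for sensing errors, [7,8] give sufficient conditions on the parameters for myopic sensing to be optimal, and optimality can fail [9]. In those models the actions do not affect the channels, and each belief is one number. Here the actions change the dynamics, each belief is a distribution on the integers, and the reward is unbounded.

For heterogeneous problems with several budgets, [11] gives asymptotically optimal policies. It assumes finite state spaces and budgets proportional to $M$, and it bounds the loss per arm. It does not cover a small attacker in a large network.

The contributions are the following. The first three concern identical systems and channels.

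1. A list policy is exactly optimal for all budgets and every hearing probability. More generally, for a fixed collection of radios, one policy is optimal at all times for all plants if and only if the radios are totally ordered in a natural sense (Theorem 1).
2. The optimal damage, meaning the error added by the attack, has an exact formula. A deterministic recursion approximates it with relative error $O(N^{-1/2})$ (Theorem 2).
3. The growth of the damage in $L$ has a phase transition in $q$. We determine its order in all three regimes, uniformly in $M$ (Theorem 3).
4. For $K$ classes of systems, one list per class attains a fraction $1-O((K/N)^{1/3})$ of the optimal damage. The constant depends only on the delivery probabilities (Theorem 4).

The main idea is to split the error into contributions from time windows and to show that one policy maximizes all of them at once. We also use interchange arguments from majorization theory [12], Siegmund duality [13], and Whittle's time-averaged budgets [10].

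Section 2 describes the model and Section 3 states the results. Section 4 evaluates them on examples, and Section 5 concludes. The appendices contain the proofs.

*Notation:* $\mathrm{Tr}(X)$, $X^\top$ and $|X|$ are the trace, transpose and spectral radius of a matrix $X$. For a set, $|\cdot|$ is its cardinality. We write $h^j$ for the $j$-fold composition of $h$, and $x^+=\max\{x,0\}$. The relation $f\asymp g$ means that $f/g$ lies between two positive constants.

## 2 Problem Formulation

### 2.1 Remote Estimation over Lossy Channels

As in [1], consider $M$ independent systems
$$x^{(i)}_{k+1}=A_ix^{(i)}_k+\omega^{(i)}_k,\qquad y^{(i)}_k=C_ix^{(i)}_k+\upsilon^{(i)}_k .$$
The noises are white and Gaussian, with covariances $Q_i\succeq0$ and $R_i\succ0$. We assume that $|A_i|>1$, that $(C_i,A_i)$ is detectable, and that $(A_i,Q_i^{1/2})$ is stabilizable.

Sensor $i$ runs a steady-state Kalman filter with error covariance $\hat P^{(i)}$ and transmits its estimate at every step. Let $\tau_k^{(i)}$ be the time since its last delivery, with $\tau_0^{(i)}=0$. The error covariance at the fusion center is
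$$\tilde P_k^{(i)}=h_i^{\tau_k^{(i)}}(\hat P^{(i)}),\qquad h_i(X)=A_iXA_i^\top+Q_i .$$

### 2.2 Attack Model

Fix integers $1\le N\le L$. At time $k$ the attacker chooses a monitored set $\mathcal L_k$ and a jammed set $\mathcal J_k$ of channels, with
$$\mathcal J_k\subseteq\mathcal L_k,\qquad|\mathcal J_k|\le N,\qquad|\mathcal L_k|\le L .$$
Budgets larger than $M$ are allowed.

**Assumption 1.** Given the past and the current action, the channels behave independently. Channel $i$ delivers its packet with probability $\underline\epsilon_i$ if jammed and $\epsilon_i$ otherwise, where
$$0<\underline\epsilon_i<\epsilon_i<1,\qquad(1-\underline\epsilon_i)|A_i|^2<1 .$$
A delivery on a monitored channel is *heard* with probability $q_i\in[0,1]$. In every other case the channel is *silent*. The attacker learns only which channels were heard.

Thus a missed delivery looks like a loss. The model of [1] has $L=M$ and $q_i=1$.

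A policy $\pi$ chooses the actions from past observations, possibly at random. Its reward and its *damage* are
$$\mathbf R(\pi)=\liminf_{T\to\infty}\frac1T\sum_{k=1}^T\mathbf E\sum_{i=1}^M\mathrm{Tr}(\tilde P_k^{(i)}),\qquad \mathbf D(\pi)=\mathbf R(\pi)-\mathbf R_0,$$
where $\mathbf R_0$ is the reward without any attack. We subtract $\mathbf R_0$ because it can dominate $\mathbf R(\pi)$ when $M$ is much larger than $N$.

**Problem 1.** Find $\mathbf D^*=\sup_\pi\mathbf D(\pi)$ and a policy that attains it.

## 3 Main Results

Until Section 3.4 the model is *homogeneous*: all systems and channels have the same parameters. We drop the index $i$ from them and write
$$a=1-\underline\epsilon,\qquad b=1-\epsilon,\qquad s=1-q\epsilon,\qquad\rho=|A|^2,\qquad\chi=\epsilon/\underline\epsilon .$$

### 3.1 Window Formulation

The matrix $\Gamma=h(\hat P)-\hat P$ is the difference between the prior and posterior covariances of the local filter, so $\Gamma\succeq0$. Hence
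$$\Delta_j\triangleq\mathrm{Tr}\,h^{j+1}(\hat P)-\mathrm{Tr}\,h^j(\hat P)=\mathrm{Tr}\big(A^j\Gamma(A^j)^\top\big)\ge0 .$$
Let $F_{k,j}(\pi)=\sum_i\mathbf{Pr}(\tau_k^{(i)}\ge j)$. For $j\le k$, this is the expected number of channels that lose every packet in the window $k-j+1,\dots,k$. Then
$$\mathbf E\sum_i\mathrm{Tr}(\tilde P_k^{(i)})=M\,\mathrm{Tr}(\hat P)+\sum_{j=1}^k\Delta_{j-1}F_{k,j}(\pi).\tag{1}$$

We first treat a more general attacker, whose radios may differ in power and sensitivity. It has $M$ fixed *modes*, and at each time it assigns them to the channels one-to-one. A channel in mode $r$ loses its packet with probability $p_r\in(0,1)$, and a delivery on it is heard with probability $q_r\in[0,1]$. Put
$$s_r=1-q_r(1-p_r),\qquad m_r=p_r/s_r .$$
These are the probability of silence and the probability of a loss given silence.

**Definition 1.** Mode $r$ *dominates* mode $r'$ if $p_r\ge p_{r'}$ and $m_r\ge m_{r'}$. The modes form a *chain* if they can be numbered so that each dominates the next. A chain is always numbered in this way.

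**Definition 2.** A policy is *uniformly optimal* if it maximizes (1) for every $k$ and for every plant of Section 2.1 with $|A|^2\max_rp_r<1$.

### 3.2 Structural Results

The *list policy* $\pi_\ell$ keeps the channels in a list, initially in any order. *At each time, it gives mode $r$ to the channel in position $r$. It then moves the heard channels to the back, keeping the silent channels in their order.*

**Theorem 1.** *Consider identical systems and $M$ fixed modes.*

1. *If the modes form a chain, then $\pi_\ell$ is uniformly optimal. This remains true when competing policies may replace any assigned mode by a mode that it dominates.*
2. *If the modes do not form a chain, then no uniformly optimal policy exists.*

Problem 1 corresponds to the first $M$ terms of the sequence
$$(p_r,q_r)=\begin{cases}(a,q),&r\le N,\\(b,q),&N<r\le L,\\(b,0),&r>L.\end{cases}\tag{2}$$
This is a chain, because $p/(1-q+qp)$ is nondecreasing in both $p$ and $q$. Leaving part of a budget unused amounts to using dominated modes. This gives the following.

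**Corollary 1.** *For homogeneous models, Problem 1 is solved by jamming the first $N$ channels of the list, monitoring the first $L$, and moving every heard channel to the back.*

For $L=M$ and $q=1$, the list is sorted by $\tau_k^{(i)}$. This special case is Corollary 1 of [1], whose proof is omitted there. For $q=0$, the list never moves.

Part 2 of Theorem 1 applies, for example, to a deaf jammer working with a perfect listener. Their values of $(p,m)$ are $(a,a)$ and $(b,1)$, and neither dominates the other.

### 3.3 Explicit Damage and Phase Transition

Let $I_1,I_2,\dots$ be independent Bernoulli variables with means $s_r$ given by (2), and let $B_r=I_1+\dots+I_r$, with $B_0=0$. Define a Markov chain by
$$Z_0=N,\qquad Z_{t+1}=\min\{r:B_r=Z_t\},$$
using a fresh copy of $(I_r)$ at each step. Its deterministic counterpart is $z_0=N$ and
$$z_{t+1}=\min\Big\{N+\frac{z_t-N+q\underline\epsilon N}{s},\;\;z_t+q\underline\epsilon N+q\epsilon(L-N)\Big\}.\tag{3}$$
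The plant enters only through the coefficients
$$\beta_t=(a-b)\,b^t\sum_{n\ge0}a^n\Delta_{t+n}.$$

**Theorem 2.** *For homogeneous models,*
$$\mathbf D^*=\sum_{t\ge0}\beta_t\,\mathbf E\min\{M,Z_t\}.\tag{4}$$
*Moreover, with $\bar{\mathbf D}=\sum_{t\ge0}\beta_t\min\{M,z_t\}$,*
$$\big(1-\sqrt{3\chi/N}\big)\,\bar{\mathbf D}\le\mathbf D^*\le\bar{\mathbf D}.\tag{5}$$

The error bound in (5) does not depend on $M$, $L$, $q$ or the plant.

Let $d$ be the size of the largest Jordan block of $A$ among the eigenvalues of modulus $|A|$. For $q>0$, define
$$q_c=\frac{1-(1-\epsilon)|A|^2}{\epsilon},\qquad\alpha=1-\frac{\ln\big((1-\epsilon)|A|^2\big)}{\ln(1-q\epsilon)},\qquad\Lambda=1+\ln\frac LN .$$
Since $b<b\rho<1$, we have $0<q_c<1$. Also $0<\alpha<1$ when $q>q_c$.

**Theorem 3.** *Consider a homogeneous model with $q>0$. For all $1\le N\le L\le M$,*
$$\mathbf D^*\asymp\begin{cases}N,&q<q_c,\\ N\Lambda^{2d-1},&q=q_c,\\ N^{1-\alpha}L^{\alpha}\Lambda^{2d-2},&q>q_c.\end{cases}$$
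*The constants depend on the plant and on $\epsilon,\underline\epsilon,q$, but not on $M$, $L$ or $N$.*

The transition has a simple explanation. A monitored, unjammed channel stays silent for $t$ steps with probability $s^t$. Given this silence, all $t$ packets were lost with probability $(b/s)^t$, in which case the error has grown by about $\rho^t$. Long silences therefore point to ever larger errors when $b\rho>s$, that is, when $q>q_c$. The exponent solves $s(b\rho/s)^{1/\alpha}=1$, an equation of the type found by Kesten [14] for random recursions.

**Remark 1.** In the setting of [1], with $d=1$, a single jammer adds an error of order $M^\alpha$, where $\alpha=\ln|A|^2/\ln(1/(1-\epsilon))$. Theorem 3 shows that this unbounded growth is due to the listening capacity. A defender can remove it without concealing every acknowledgement. It suffices that each delivery is missed independently with probability greater than $(1-\epsilon)(|A|^2-1)/\epsilon$.

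**Remark 2.** Suppose that the attacker may also jam channels that it does not monitor. Each of its actions is then dominated by an action of Section 2.2 with budgets $(N,L+N)$. By Theorem 1, its optimal damage lies between the values of $\mathbf D^*$ for $(N,L)$ and $(N,L+N)$. Hence Theorem 3 also holds for this attacker. We do not claim that Corollary 1 does.

### 3.4 Asymptotically Optimal Policy for Heterogeneous Models

Suppose now that there are $K$ classes. Class $\kappa$ has $M_\kappa$ identical systems, with its own plant and its own $\epsilon_\kappa,\underline\epsilon_\kappa,q_\kappa$. Let $\chi=\max_\kappa\epsilon_\kappa/\underline\epsilon_\kappa$.

A *split* consists of integers $0\le N_\kappa\le L_\kappa$ with $\sum_\kappa N_\kappa\le N$ and $\sum_\kappa L_\kappa\le L$. Given a split, run the list policy in each class with that class's budgets. The damage is a sum of $K$ expressions of the form (4), where a class with $N_\kappa=0$ contributes zero. Let $\pi_s$ use the split that maximizes this sum.

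**Theorem 4.** *For any $K$ classes satisfying the assumptions of Section 2, any class sizes and any $1\le N\le L$,*
$$\mathbf D(\pi_s)\ge\Big(1-5\,(\chi K/N)^{1/3}\Big)\mathbf D^* .$$

In particular, $\pi_s$ is asymptotically optimal whenever $N/(\chi K)\to\infty$, with no condition on the ratios $N/M$ and $L/M$.

## 4 Numerical Examples

We use $|A|=1.2$, $\epsilon=0.9$ and $\underline\epsilon=0.4$, the values for the second system in Example 1 of [1]. All numbers are evaluations of the formulas above.

**Example 1.** That system has $d=1$ and $q_c\approx0.951$. The exponent is $\alpha\approx0.158$ for $q=1$ and $\alpha\approx0.093$ for $q=0.98$. If the attacker misses one delivery in twenty, its damage per jammer is bounded in $L$ and $M$.

**Example 2.** Take a scalar plant with the same parameters. Jamming $N$ fixed channels causes the damage $\mathbf D_0=N\sum_t\beta_t$, and
$$\bar{\mathbf D}/\mathbf D_0=(1-b\rho)\sum_{t\ge0}(b\rho)^t\min\{M,z_t\}/N .$$
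By Theorem 2, this ratio bounds $\mathbf D^*/\mathbf D_0$ from above. It is also the limit of $\mathbf D^*/\mathbf D_0$ as $N\to\infty$ with $L/N$ and $M/N$ fixed. For $L=M$, its values are as follows.

| | $L/N=10$ | $L/N=100$ | $L/N=1000$ | $L/N\to\infty$ |
|---|---|---|---|---|
| $q=1$ | 1.68 | 2.57 | 3.84 | $\infty$ |
| $q=0.9$ | 1.42 | 1.65 | 1.80 | 2.13 |

If instead $L=N$, then $z_t=N(1+tq\underline\epsilon)$. The ratio is then at most $1+q\underline\epsilon\,b\rho/(1-b\rho)<1.07$ for every $M$.

## 5 Conclusion

We studied a jammer with a limited and imperfect receiver. For identical systems and channels, a list policy is exactly optimal, and its damage has an explicit formula. Extra listening capacity increases the damage polynomially only when the hearing probability exceeds a critical value. For finitely many classes, separate lists are asymptotically optimal. Finding the optimal policy when the modes do not form a chain, as with half-duplex radios, remains open.

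## Appendix A: Proof of Theorem 1

Suppose that channel $i$ has mode $r$ at time $t$. Let $X_t^{(i)}=m_r$ if it is silent, and $X_t^{(i)}=0$ if it is heard. For $k_0\le k$, define the *weights*
$$w^{(i)}_{k_0,k}=\prod_{t=k_0+1}^kX_t^{(i)},\qquad w^{(i)}_{k_0,k_0}=1 .$$

**Lemma 1.** *For every policy and all $1\le j\le k$, we have $F_{k,j}=\mathbf E\sum_iw^{(i)}_{k-j,k}$.*

*Proof.* Generate the outcome of a channel in mode $r$ in two stages. First make it silent with probability $s_r$. Then declare the packet lost if the channel is silent and an independent uniform variable on $[0,1]$ is at most $m_r$. This gives the correct joint law of losses and observations. The uniform variables do not affect the observations or the actions. Given the latter, channel $i$ therefore loses every packet of the window with probability $w^{(i)}_{k-j,k}$. $\square$

In this appendix the $I_r$ are independent Bernoulli variables whose means are the $s_r$ of the given modes, $B_r$ are their partial sums, and $X_r=m_rI_r$. Let $\Sigma_n(x)$ be the sum of the $n$ largest entries of $x$.

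**Lemma 2.** *Let the modes form a chain, and let $x_1\ge\dots\ge x_M\ge0$. For every $1\le n\le M$ and every permutation $\sigma$,*
$$\mathbf E\,\Sigma_n(X_{\sigma(1)}x_1,\dots,X_{\sigma(M)}x_M)\le\sum_{r=1}^Mp_r\,\mathbf{Pr}(B_{r-1}<n)\,x_r,\tag{6}$$
*with equality when $\sigma$ is the identity. Replacing modes by dominated modes does not increase the left side.*

*Proof.* The sequence $m_rx_r$ is nonincreasing. For the identity, $\Sigma_n$ is therefore the sum of $m_rx_r$ over the indices with $I_r=1$ and $B_{r-1}<n$. Taking expectations gives equality in (6).

Any permutation can be turned into the identity by swapping inverted pairs. So consider two entries $x\ge y$ and two modes $r<r'$. It suffices to show that giving $r$ to $x$ and $r'$ to $y$ is at least as good as the reverse.

Condition on the other coordinates, and pad them with zeros. Let $\zeta'\ge\zeta\ge0$ be their $(n-1)$-th and $n$-th largest values, with $\zeta'=\infty$ if $n=1$. As a function of the two remaining coordinates $u,v\ge0$, the sum $\Sigma_n$ is a constant plus
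$$(\max\{u,v\}-\zeta)^++(\min\{u,v\}-\zeta')^+=(u-\zeta)^++(v-\zeta)^+-g(\min\{u,v\}).$$
Here $g(u)=(u-\zeta)^+-(u-\zeta')^+$ is nondecreasing, and $g(0)=0$. Put
$$\psi_r(u)=\mathbf E(X_ru-\zeta)^+=p_r(u-\zeta/m_r)^+ .$$
The expected value of the first assignment minus that of the reverse is
$$(\psi_r-\psi_{r'})(x)-(\psi_r-\psi_{r'})(y)+s_rs_{r'}\big[g(\min\{m_{r'}x,m_ry\})-g(m_{r'}y)\big].$$
The function $\psi_r-\psi_{r'}$ is nondecreasing, because $p_r\ge p_{r'}$ and $\zeta/m_r\le\zeta/m_{r'}$. The bracket is nonnegative, because both $m_{r'}x$ and $m_ry$ are at least $m_{r'}y$. This proves (6).

Finally, as a function of one coordinate, $\Sigma_n$ is a convex nondecreasing function $f$. The expression
$$\mathbf Ef(X_rx)=f(0)+p_r\,\frac{f(m_rx)-f(0)}{m_r}$$
is then nondecreasing in both $p_r$ and $m_r$. This proves the last claim. $\square$

*Proof of part 1.* Define
$$v_0(r)=1,\qquad v_{j+1}(r)=p_r\,\mathbf E\,v_j(1+B_{r-1}),\qquad1\le r\le M,\tag{7}$$
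and set $v_j(M+1)=0$. By induction, $v_j(r)$ is nonnegative and nonincreasing in $r$. Writing $x_{(r)}$ for the $r$-th largest entry of $x$, let
$$V_j(x)=\sum_rv_j(r)\,x_{(r)}=\sum_n\big(v_j(n)-v_j(n+1)\big)\Sigma_n(x).$$
Multiply (6) by the nonnegative numbers $v_j(n)-v_j(n+1)$ and sum over $n$. The coefficient of $x_r$ on the right becomes $v_{j+1}(r)$. Thus, for every policy and all $t\ge k_0$,
$$\mathbf E\,V_j(w_{k_0,t+1})\le\mathbf E\,V_{j+1}(w_{k_0,t}).$$
Equality holds if modes $1,\dots,M$ are assigned at time $t+1$ in nonincreasing order of the weights $w_{k_0,t}$. Iterating and using Lemma 1, we obtain
$$F_{k,j}(\pi)\le F_j\triangleq\sum_{r=1}^Mv_j(r),\qquad1\le j\le k.\tag{8}$$

Under $\pi_\ell$, the weights $w_{k_0,t}$ are nonincreasing along the list *for every $k_0$ simultaneously*. Indeed, they are all equal at $t=k_0$. In each later step, the silent channels keep their order, and their weights are multiplied by nonincreasing factors $m_r$. The heard channels get weight zero and go to the back.

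Hence $\pi_\ell$ attains equality in (8) for all $k$ and $j$. Part 1 follows from (1). $\square$

*Proof of part 2.* Suppose that $\pi$ is uniformly optimal. We first show that it maximizes each $F_{k,j}$.

Consider the $j$-dimensional block with $Ae_l=\lambda e_{l+1}$ for $l<j$ and $Ae_j=0$, where $e_l$ are the unit vectors. Give it $C=e_1^\top$, $Q=2\lambda^2e_1e_1^\top$ and $R=2\lambda^2$. Then $\hat P=\mathrm{diag}(\lambda^2,\dots,\lambda^{2j})$ and $\Gamma=\lambda^2e_1e_1^\top$. The block contributes $\lambda^{2l+2}$ to $\Delta_l$ for $l<j$, and zero for $l\ge j$.

The direct sum of this nilpotent block with a fixed admissible scalar plant is admissible. Divide (1) for that plant by $\lambda^{2j}$ and let $\lambda\to\infty$. It follows that $\pi$ maximizes $F_{k,j}$.

Since the modes are not a chain, there are modes $u,v$ with $p_u>p_v$ and $m_u<m_v$. Call mode $r$ *strong* if $p_r\ge p_u$, and let $n$ be the number of strong modes. For all $k_0\le k$, the following holds almost surely:

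$(*)$ Every channel with a strong mode at time $k+1$ has weight $w_{k_0,k}$ at least that of every channel without one.

Otherwise, by Lemma 1, a swap at time $k+1$ would strictly increase $F_{k+1,k+1-k_0}$.

Call channel $i$ *alive* at time $k$ if $w^{(i)}_{0,k}>0$. Let $n^*$ be the least number, not below $n$, such that exactly $n^*$ channels are alive at some time $k$ with positive probability. It exists because all $M$ channels are alive at time $0$. Work on this event, and suppose also that all channels are silent at time $k+1$. The combined event has positive probability.

Let $\mathcal T$ be the set of the $n$ channels that receive strong modes at time $k+2$. By $(*)$ with $k_0=0$, they are alive. By $(*)$ with $k_0=k$, the modes that they had at time $k+1$ have values of $m$ at least those of all other modes.

*Case $n^*=n$.* Then $\mathcal T$ is the alive set, which by $(*)$ also had the strong modes at time $k+1$. Since $u$ is strong and $v$ is not, $m_u\ge m_v$. This is a contradiction.

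*Case $n^*>n$.* Almost surely on the event that $n^*$ channels are alive at time $k$, every alive channel gets a mode with $s_r=1$ at time $k+1$. Otherwise exactly $n^*-1$ channels would remain alive with positive probability. These modes have $m_r=p_r$. Mode $v$ is not among them, since $m_v>m_u\ge p_u>p_v$. Hence the $n$ modes on $\mathcal T$ at time $k+1$ satisfy $p_r=m_r\ge m_v>p_u$. But at most $n-1$ modes have $p_r>p_u$. This is again a contradiction. $\square$

## Appendix B: Proof of Theorem 2

We first evaluate $F_j$.

**Lemma 3.** *For the modes (2),*
$$F_j=Mb^j+(a-b)\sum_{t=0}^{j-1}b^ta^{j-1-t}\,\mathbf E\min\{M,Z_t\}.\tag{9}$$

*Proof.* Let $\phi_1,\phi_2,\dots$ be independent copies of the random map $\phi(r)=1+B_{r-1}$. Put $r_0=r$ and $r_t=\phi_t(r_{t-1})$. By (7), $v_j(r)=\mathbf E\prod_{t<j}p_{r_t}$. The sequence $r_t$ is nonincreasing, so once $p_{r_t}$ equals $a$ it stays equal to $a$. Telescoping gives
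$$\prod_{t<j}p_{r_t}-b^j=(a-b)\sum_{t<j}b^ta^{j-1-t}\,\mathbf 1\{r_t\le N\}.$$

Let $\phi^*(z)=\min\{r:B_r=z\}$. Then
$$\phi(r)\le z\iff B_{r-1}<z\iff r\le\phi^*(z).$$
Hence $r_t\le N$ if and only if $r\le\phi_1^*\circ\dots\circ\phi_t^*(N)$. The last variable has the law of $Z_t$. Summing over $r=1,\dots,M$ proves (9). $\square$

We have $F_j\le Ma^j$ and $\sum_j\Delta_ja^j<\infty$. By (1) and the equality case of (8),
$$\mathbf D^*=\sum_{j\ge1}\Delta_{j-1}(F_j-Mb^j).$$
Substituting (9) and exchanging the nonnegative sums gives (4).

For (5), define
$$z^\circ=N(1-1/\chi),\qquad u_t=z_t-z^\circ,\qquad\Theta_t=(Z_t-z^\circ)/u_t .$$
Both $Z_t$ and $z_t$ are nondecreasing in $t$. Thus $u_t\ge u_0=N/\chi$ and $\Theta_t>0$.

**Lemma 4.** *For all $t$, $\mathbf EZ_t\le z_t$ and $\mathbf E(\Theta_t-1)^2\le3\chi/N$. This also holds for $L=\infty$, in which case $u_t=u_0s^{-t}$ and $\mathbf E\Theta_t=1$.*

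*Proof.* For $x\ge z^\circ$, let
$$H(x)=q\epsilon\big(\min\{x,L\}-z^\circ\big),\qquad S(x)=x-H(x).$$
The function $H$ is concave and nondecreasing. The function $S$ is convex, has slope at least $s>0$, and fixes $z^\circ$. For integers $x\ge N$ we have $S(x)=\sum_{r\le x}s_r$. Recursion (3) says that $S(z_{t+1})=z_t$.

Given $Z_t$, the variable $Z_{t+1}$ is a stopping time of the fresh sequence $(I_r)$, with finite mean. Apply Wald's identities to
$$\xi_{t+1}\triangleq S(Z_{t+1})-Z_t=\sum_{r\le Z_{t+1}}(s_r-I_r).$$
They give $\mathbf E[\xi_{t+1}\mid Z_t]=0$ and
$$\mathbf E\xi_{t+1}^2=\mathbf E\sum_{r\le Z_{t+1}}s_r(1-s_r)\le H(N)+s\,\mathbf EH(Z_{t+1}).$$
By Jensen's inequality, $S(\mathbf EZ_{t+1})\le\mathbf EZ_t$. Induction then gives $\mathbf EZ_t\le z_t$.

Put $\delta_t=u_{t+1}-u_t=H(z_{t+1})$. By concavity, $\mathbf EH(Z_{t+1})\le\delta_t$. We also have
$$H(N)\le\delta_t,\qquad H(N)=q\epsilon u_0\le u_t,\qquad su_{t+1}\le u_t .$$
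Therefore
$$u_{t+1}\mathbf E\xi_{t+1}^2\le H(N)u_t+H(N)\delta_t+su_{t+1}\delta_t\le3\delta_tu_t,$$
which is the same as
$$\frac{\mathbf E\xi_{t+1}^2}{u_t^2}\le3\Big(\frac1{u_t}-\frac1{u_{t+1}}\Big).\tag{10}$$

Let $G(u)=S^{-1}(z^\circ+u)-z^\circ$ and $\theta=\Theta_t+\xi_{t+1}/u_t$. Then $\theta u_t=S(Z_{t+1})-z^\circ>0$, and
$$\Theta_{t+1}=G(\theta u_t)/G(u_t).$$
The function $G$ is concave and increasing, with $G(0)=0$. Hence this ratio lies between $1$ and $\theta$. It follows that
$$\mathbf E(\Theta_{t+1}-1)^2\le\mathbf E(\theta-1)^2=\mathbf E(\Theta_t-1)^2+\mathbf E\xi_{t+1}^2/u_t^2 .$$
Since $\Theta_0=1$, summing (10) gives $\mathbf E(\Theta_t-1)^2\le3/u_0=3\chi/N$.

If $L=\infty$, then $G(u)=u/s$. So $u_t=u_0s^{-t}$ and $\Theta_{t+1}=\theta$, which has mean one. $\square$

Because $z^\circ\ge0$, we have $\min\{M,Z_t\}\ge\min\{1,\Theta_t\}\min\{M,z_t\}$. Lemma 4 therefore yields
$$\big(1-\sqrt{3\chi/N}\big)\min\{M,z_t\}\le\mathbf E\min\{M,Z_t\}\le\min\{M,z_t\}.\tag{11}$$
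Together with (4), this proves (5). $\square$

## Appendix C: Proof of Theorem 3

**Lemma 5.** *For $t\ge0$, $\beta_t\asymp(t+1)^{2d-2}(b\rho)^t$.*

*Proof.* The Jordan form gives $\Delta_j=O\big((j+1)^{2d-2}\rho^j\big)$. Since $a\rho<1$, the upper bound follows.

For the lower bound, let $x^*A=\lambda x^*$ with $x\ne0$ and $|\lambda|\ge1$. Then
$$x^*\Gamma x=(|\lambda|^2-1)\,x^*\hat Px+x^*Qx>0,$$
because $(A,Q^{1/2})$ is stabilizable. So $(A,\Gamma^{1/2})$ is stabilizable. Its reachable subspace thus contains the generalized eigenspaces of all eigenvalues with $|\lambda|\ge1$.

Let $\Pi$ be the orthogonal projector onto the sum of these spaces, and let $n_x$ be the state dimension. Then $\sum_{n<n_x}A^n\Gamma(A^n)^\top\succeq c\,\Pi$ for some $c>0$. Consequently,
$$\sum_{n\ge0}a^n\Delta_{t+n}\ge c\,a^{n_x}\,\mathrm{Tr}\big(A^t\Pi(A^t)^\top\big)\asymp(t+1)^{2d-2}\rho^t .\qquad\square$$

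Let $J$ be the largest integer with $Ns^{-J}\le L$. Then $J+1\asymp\Lambda$. We claim that
$$\mathbf D^*\asymp N\sum_{t=0}^J(t+1)^{2d-2}(b\rho/s)^t.\tag{12}$$

*Upper bound.* From $su_{t+1}\le u_t$ we get $z_t\le z^\circ+u_0s^{-t}\le Ns^{-t}$. From (3) we get $z_{t+1}\le z_t+L$. Hence
$$z_{J+n}\le(n+1)L\le(n+1)Ns^{-J-1}.$$
By Lemma 5, $\beta_{J+n}=O\big(\beta_J(n+1)^{2d-2}(b\rho)^n\big)$. Since $b\rho<1$, the terms of $\bar{\mathbf D}$ with $t>J$ sum to $O(\beta_JNs^{-J})$. The upper bound in (12) now follows from (5).

*Lower bound.* Let $Z_t^\infty$ and $\Theta_t^\infty$ be the variables for $L=\infty$. The value of $\min\{L,\phi^*(z)\}$ depends only on $\min\{L,z\}$ and $I_1,\dots,I_L$. Hence $\min\{L,Z_t\}$ and $\min\{L,Z_t^\infty\}$ have the same law. For $t\le J$ we have $u_0s^{-t}\le L\le M$, so
$$\mathbf E\min\{M,Z_t\}\ge\mathbf E\min\{L,Z_t^\infty\}\ge u_0s^{-t}\,\mathbf E\min\{1,\Theta_t^\infty\}.$$
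Write $\Theta=\Theta_t^\infty$. By the Cauchy–Schwarz inequality and Lemma 4,
$$\mathbf E\min\{1,\Theta\}\ge\mathbf E\frac{\Theta}{1+\Theta}\ge\frac{(\mathbf E\Theta)^2}{\mathbf E[\Theta(1+\Theta)]}\ge\frac1{2+3\chi}.$$
Since $u_0=N/\chi$, formula (4) and Lemma 5 give the lower bound in (12).

The ratio $b\rho/s$ is less than, equal to or greater than one according as $q$ is less than, equal to or greater than $q_c$. In these three cases the sum in (12) has order
$$1,\qquad(J+1)^{2d-1},\qquad(J+1)^{2d-2}(b\rho/s)^J .$$
Finally, $b\rho/s=s^{-\alpha}$ and $s^{-J}\asymp L/N$, so $(b\rho/s)^J\asymp(L/N)^\alpha$. $\square$

## Appendix D: Proof of Theorem 4

Recursion (3) makes sense for real budgets $0\le n\le l$. Write $z_{\kappa,t}(n,l)$ and $\bar{\mathbf D}_\kappa(n,l)$ for the resulting quantities of class $\kappa$. Induction on $z_{\kappa,t}-n$ shows that $z_{\kappa,t}$ is continuous, positively homogeneous, and nondecreasing as a function of $(n,l-n)$.

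**Lemma 6.** *For every policy $\pi$, there are reals $0\le n_\kappa\le l_\kappa$ with $\sum_\kappa n_\kappa=N$ and $\sum_\kappa l_\kappa=L$ such that*
$$\mathbf D(\pi)\le\sum_\kappa\bar{\mathbf D}_\kappa(n_\kappa,l_\kappa).$$

*Proof.* Let $F^\kappa_{k,j}$ be the part of $F_{k,j}$ due to class $\kappa$. By a diagonal argument, choose horizons $T\to\infty$ along which the time average of each $F^\kappa_{k,j}$ converges to a limit $f_{\kappa,j}$. Choose them so that the time-averaged expected numbers of jammed and monitored channels in each class also converge. Since $F^\kappa_{k,j}\le M_\kappa a_\kappa^j$, dominated convergence gives
$$\mathbf D(\pi)\le\sum_\kappa\sum_{j\ge1}\Delta_{\kappa,j-1}\big(f_{\kappa,j}-M_\kappa b_\kappa^j\big).\tag{13}$$

Increase the limiting numbers of monitored channels until they sum to $L$, and call them $l_\kappa$. Then increase the limiting numbers of jammed channels, keeping them at most $l_\kappa$, until they sum to $N$. Call them $n_\kappa$.

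Fix $\kappa$, $j$ and $\eta>0$. Run $\nu$ independent copies of the whole network under $\pi$. In each copy, select a window of length $j$ that starts after an independent uniform time in $\{1,\dots,T\}$. Align these windows, and regard the class-$\kappa$ channels in them as one homogeneous network of $\nu M_\kappa$ channels. The earlier histories and the other classes only serve to randomize its attacker.

For large $T$ in the chosen sequence, the expected numbers of jammed and monitored channels per copy are at most $n_\kappa+\eta/2$ and $l_\kappa+\eta/2$ at each of the $j$ steps. By the law of large numbers, the budgets
$$N'=\lceil\nu(n_\kappa+\eta)\rceil,\qquad L'=\lceil\nu(l_\kappa+\eta)\rceil$$
are respected at all $j$ steps with probability tending to one as $\nu\to\infty$.

Let the attacker stop as soon as it would exceed them. This changes the expected number of channels that lose all $j$ packets by $o(\nu)$. The stopped attacker is feasible, so (8), (9) and (11) apply to it with budgets $(N',L')$. Divide by $\nu$, and let $\nu\to\infty$, then $T\to\infty$, then $\eta\to0$. Homogeneity and continuity of $z_{\kappa,t}$ give
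$$f_{\kappa,j}-M_\kappa b_\kappa^j\le(a_\kappa-b_\kappa)\sum_{t<j}b_\kappa^ta_\kappa^{j-1-t}\min\{M_\kappa,z_{\kappa,t}(n_\kappa,l_\kappa)\}.$$
Substituting into (13) proves the lemma. $\square$

Let $x=(3\chi K/N)^{1/3}$. Since $3^{4/3}<5$, it suffices to prove that $\mathbf D(\pi_s)\ge(1-3x)\mathbf D^*$. Damage is nonnegative, so we may assume $x<1/3$. Put
$$N_0=\lceil3\chi/x^2\rceil,\qquad\vartheta=K(N_0+1)/N .$$
Then $\vartheta\le x+2K/N\le2x$.

Given any policy $\pi$, take $n_\kappa$ and $l_\kappa$ from Lemma 6, and set
$$N_\kappa=\lfloor(1-\vartheta)n_\kappa\rfloor+N_0,\qquad L_\kappa=N_\kappa+\lceil(1-\vartheta)(l_\kappa-n_\kappa)\rceil .$$
This is a split, because
$$\sum_\kappa N_\kappa\le(1-\vartheta)N+\vartheta N=N,\qquad\sum_\kappa L_\kappa\le(1-\vartheta)L+\vartheta N\le L .$$

We have $N_\kappa\ge(1-\vartheta)n_\kappa$ and $L_\kappa-N_\kappa\ge(1-\vartheta)(l_\kappa-n_\kappa)$. Monotonicity and homogeneity therefore give
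$$\bar{\mathbf D}_\kappa(N_\kappa,L_\kappa)\ge(1-\vartheta)\bar{\mathbf D}_\kappa(n_\kappa,l_\kappa).$$
Also $N_\kappa\ge N_0$, so $\sqrt{3\chi/N_\kappa}\le x$. Applying (5) in each class, we obtain
$$\mathbf D(\pi_s)\ge(1-x)(1-\vartheta)\sum_\kappa\bar{\mathbf D}_\kappa(n_\kappa,l_\kappa)\ge(1-3x)\,\mathbf D(\pi).$$
Taking the supremum over $\pi$ completes the proof. $\square$
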